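# Guaranteed Values of the Arithmetic-Harmonic Cut: Tight Bounds and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The arithmetic-harmonic cut is a clustering objective that multiplies the total weight of the edges crossing a bipartition by the total reciprocal weight of the remaining edges. We ask how large a value every instance must admit. Consider a simple graph with $n$ vertices, $m$ edges, maximum degree $\Delta$ and positive weights. Let $A$ be the sum of the weights and $H$ the sum of their reciprocals. We prove that some cut has value at least $AH/4-41\Delta$, and that the order of the error term is best possible. For rational weights such a cut can be found in expected polynomial time. For unit weights we obtain the guarantee $m^2/4-(1+o(1))\sqrt{m/8}$, whose constant is optimal. Equivalently, every graph has a cut whose size is within $(1+o(1))(m/8)^{1/4}$ of $m/2$. We deduce that exceeding the average value by $k$ is fixed-parameter tractable in $k$ alone. In contrast, for some $\varepsilon>0$ it is NP-hard to distinguish optimum $AH/4$ from optimum at most $AH/4-\varepsilon n$, even with unit weights.

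## Introduction

Top-down hierarchical clustering needs a rule for splitting a set of objects in two. Rizzi, Mahata, Mathieson and Moscato [1], following an outline in [2], proposed the Arithmetic-Harmonic Cut (AH-Cut), which rewards both long distances between the parts and short distances inside them. They proved that the problem is NP-complete and APX-hard, using weights as large as $m^6$. They also gave a parameterized algorithm for deciding whether the optimum is at least $k$. Its exponential factor is $2^{O(dk)}$ for weights in $[1,d]$.

Their algorithm rests on the principle that a large instance always has a valuable cut. In this work we ask how valuable that cut must be.

A uniformly random partition has expected value $(AH-m)/4$, which is at least $m(m-1)/4$ by the Cauchy–Schwarz inequality. With unit weights no cut has value above $m^2/4=AH/4$. The question is therefore how much of the loss $m/4$ is unavoidable. We show that only $O(\Delta)$ of it is, whatever the weights.

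With unit weights a cut of size $c$ has value $c(m-c)$, so we are asking how close to $m/2$ the size of a cut can be brought. We answer this asymptotically, and complete graphs turn out to be extremal. General weights require a random cut that is concentrated in size and yet cuts each edge with probability exactly $1/2$. We construct one whose size has variance $O(\Delta)$, compared with $m/4$ for the uniformly random cut.

### Related Bounds for Graph Partitioning

**Max-Cut.** Edwards [3] proved that every graph has a cut of size at least $m/2+(\sqrt{8m+1}-1)/8$, with equality for complete graphs of odd order. Theorem 10 is an asymptotic counterpart for AH-Cut, and happens to have the same second-order term $\sqrt{m/8}$ with the opposite sign. Kühn and Osthus [4] obtain lower bounds for several cut objectives at once, whereas we must control a cut from both sides.

**Cuts Containing Half the Edges.** A second moment calculation gives a cut size within $\sqrt m/2$ of $m/2$, and greedy assignment gives one within $\Delta/2$. A routine concentration argument gives $O(\sqrt{\Delta\log n})$. We know of no earlier bound of the correct order. Cahit's cordial labellings [5] balance both edges and vertices to within one, and deciding their existence is NP-complete [6].

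**Parameterization Above a Guarantee.** Mahajan and Raman [7] introduced this approach, and Crowston, Jones and Mnich [8] applied it to the Edwards–Erdős bound. The hypercontractive method of Alon *et al.* [9] beats the average by a fixed fraction of a standard deviation. Here we identify the leading constant of the gain. Our hardness result resembles that of Charikar, Newman and Nikolov [10] for set discrepancy, although the reduction is different.

**Nodal Sets.** Sogge and Zelditch [11], building on Dong [12], found a measure on the zero set of a Laplace eigenfunction on a manifold that annihilates all eigenfunctions with the same eigenvalue. Lemma 2 transfers their identity to the discrete cube. Lemma 1 is a weighted form of a device used to bound the sensitivity of polynomial threshold functions [13]. Lemma 9 uses the canonical path method [14].

### Outline of the Paper

We first construct the random cut and derive the guarantee for arbitrary weights. We next find the sharp constant for unit weights, and then give the complexity results. The sampling procedure appears under Materials and Methods.

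### Preliminaries

**Graph Notation and Problem Definition.** Graphs $G=(V,E)$ are simple, and instances have $m\ge1$. We write $N(v)$ for the neighbourhood of $v$ and $d_v$ for its degree. Weights $\omega(e)$ are positive, and rational in algorithmic statements. Put $h=1/\omega$, $A=\sum_e\omega(e)$ and $H=\sum_e h(e)$.

A partition is encoded by $x\in\{-1,1\}^V$. For $a:E\to\mathbb R$ let
$$Q_a(x)=\sum_{uv\in E}a(uv)\,x_ux_v,$$
and write $Q$ when $a\equiv1$. The cut edges have weight $(A-Q_\omega)/2$ and the uncut edges have reciprocal weight $(H+Q_h)/2$. The objective $f$ therefore satisfies
$$4f=(A-Q_\omega)(H+Q_h).\tag{1}$$
Its maximum is denoted by $\mathrm{opt}$. With unit weights, $4f=m^2-Q^2$.

A distribution $\nu$ on partitions is *fair* if it cuts every edge with probability $1/2$. In that case
$$4\,\mathbb E_\nu f=AH-\mathbb E_\nu[Q_\omega Q_h].\tag{2}$$
For the uniform distribution the last expectation is $m$, which leads to the following problem.

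> AH-Cut Above Average
> *Instance:* A graph $G$, positive weights $\omega$ and a positive integer $k$.
> *Parameter:* $k$.
> *Question:* Is $\mathrm{opt}\ge (AH-m)/4+k$?

**Polynomials on the Cube.** Functions on the cube are identified with multilinear polynomials. Probabilities, expectations and norms refer to the uniform distribution unless marked otherwise. Let $x^v$ be $x$ with coordinate $v$ negated. The operator
$$\mathcal LP(x)=\tfrac12\sum_v\big(P(x)-P(x^v)\big)$$
is self-adjoint and multiplies each monomial of degree $j$ by $j$. We use three known facts.

- **(F1)** If $P$ has degree at most $j$, then $\|P\|_2\le3^j\|P\|_1$ [15, Chapter 9].
- **(F2)** $\mathbb E(\sum_i c_ix_i)^6\le15(\sum_i c_i^2)^3$ (Khintchine's inequality).
- **(F3)** For every graph and every $t>0$, $\Pr[|Q|\le t\sqrt m]=O(\sqrt t+(\Delta/m)^{1/16})$, with an absolute constant. This combines the invariance principle [16, Theorem 2.1] with the Carbery–Wright inequality [17].

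**Crossings.** Let $P$ have degree at most two, and put $L_v=\partial P/\partial x_v$. Then $L_v$ does not depend on $x_v$, and $P(x)-P(x^v)=2x_vL_v(x)$.

Let $\chi(x)=1$ if $P(x)>0$ and $\chi(x)=-1$ otherwise. A pair $\{x,x^v\}$ is a *step* in direction $v$. It is a *crossing* of $P$ if $\chi(x)\ne\chi(x^v)$, and $I_v(x)$ is the indicator of this event. At a crossing,
$$|P(x)|+|P(x^v)|=2|L_v(x)|,\tag{3}$$
so $|P|\le|L_v|$ at one of its ends. Finally, put
$$\Phi_j(P)=\sum_v\mathbb E\big[I_v|L_v|^j\big].$$

## Results and Discussion

### A Fair Cut of Small Variance

Our random cut is supported on the ends of crossings. We begin with two lemmas.

**Lemma 1.** *If $P$ has degree at most two, then*
$$\Phi_1(P)=\mathbb E[\chi\,\mathcal LP]\qquad\text{and}\qquad\Phi_3(P)\le2\Big(\sum_v\mathbb EL_v^6\Big)^{1/2}.$$

*Proof.* Averaging $\chi x_v$ over $x_v$ gives $I_v\operatorname{sign}(L_v)$. Hence, for odd $j$,
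$$\Phi_j(P)=\mathbb E\Big[\chi\sum_vx_vL_v^j\Big].$$
For $j=1$ the inner sum is $\mathcal LP$.

For $j=3$, every monomial of $x_vL_v^3$ contains $x_v$ and has degree at most four. A given monomial therefore occurs for at most four vertices $v$. Applying Cauchy–Schwarz to each coefficient gives
$$\Big\|\sum_vx_vL_v^3\Big\|_2^2\le4\sum_v\mathbb EL_v^6.$$
As $|\chi|=1$, the bound follows. ∎

**Lemma 2.** *Let $P=Q_a$ and $g(x)=\sum_vI_v(x)\,|P(x^v)|$. Then every function $F$ on the cube satisfies*
$$\mathbb E[gF]=\mathbb E\big[|P|\,(2-\mathcal L)F\big].$$

*Proof.* Since $\mathcal LP=2P$, we have $2|P|=\chi\,\mathcal LP$. Thus
$$\big((2-\mathcal L)|P|\big)(x)=\tfrac12\sum_v\big(|P(x^v)|-\chi(x)P(x^v)\big)=g(x).$$
The claim follows because $\mathcal L$ is self-adjoint. ∎

In particular $\mathbb Eg=2\|Q_a\|_1$. The *nodal distribution* of $Q_a$ is the distribution with density $g/(2\|Q_a\|_1)$ relative to the uniform one. If $Q_a\equiv0$, we take it to be uniform.

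**Theorem 3.** *Let $a:E\to\mathbb R$ and $\rho=\max_v\sum_{u\in N(v)}a(uv)^2$. Under the nodal distribution $\nu$ of $Q_a$:*

1. *the signs $x_v$ are unbiased and pairwise independent;*
2. $\mathbb E_\nu Q_a^2\le50\rho$;
3. *$\mathbb E_\nu F=O(\mathbb EF)$, with an absolute constant, for every $F\ge0$ of degree at most six.*

*Proof.* We may assume that $P=Q_a$ is not identically zero. The density is invariant under $x\mapsto-x$, so each sign is unbiased. Lemma 2 with $F=x_ux_v$ gives $\mathbb E_\nu[x_ux_v]=0$ for all $u\ne v$. This proves the first statement.

For the second, write $\alpha=|P(x)|$ and $\beta=|P(x^v)|$. Averaging over the two ends of each crossing and using (3),
$$\mathbb E[gP^2]=\sum_v\mathbb E\Big[I_v\,\alpha\beta\,\frac{\alpha+\beta}2\Big]\le\Phi_3(P).$$
We have $\mathbb EL_v^2\le\rho$ and $\sum_v\mathbb EL_v^2=2\|P\|_2^2$. Lemma 1 and (F2) therefore give $\Phi_3(P)\le2\sqrt{30}\,\rho\|P\|_2$. By (F1), $\mathbb Eg\ge2\|P\|_2/9$. Hence $\mathbb E_\nu P^2\le9\sqrt{30}\,\rho\le50\rho$.

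For the third, $\|(2-\mathcal L)F\|_2\le4\|F\|_2\le4\cdot3^6\,\mathbb EF$. Now apply Cauchy–Schwarz in Lemma 2 and use $\|P\|_2\le9\|P\|_1$. ∎

### The Guarantee for Arbitrary Weights

The weights of an instance may differ enormously. The next lemma shows that such instances already reach $AH/4$. Scaling $\omega$ changes neither $f$ nor $AH$, so we may arrange that $A=H$.

**Lemma 4.** *Suppose $A=H$, and let $p=(\omega+h)/2$. Then $\mathrm{opt}\ge AH/4$, or $p(e)^2<13/4$ for every edge $e$.*

*Proof.* Since $AH\ge m^2$, we have $A\ge m$. Fix an edge $e=uv$ and a sign $s$, and condition a uniform partition on $x_ux_v=s$. The conditional mean of a polynomial is its constant term plus $s$ times its coefficient of $x_ux_v$. By (1),
$$\mathbb E[4f\mid x_ux_v=s]=A^2-m-s\big(A(\omega(e)-h(e))+t_e\big),$$
where
$$t_e=\sum_{z\in N(u)\cap N(v)}\big(\omega(uz)h(vz)+\omega(vz)h(uz)\big).$$
Each edge supplies at most one factor $h$ to this sum, so $0\le t_e\le A\max\omega$.

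If some edge has $\omega(e)-h(e)\ge1$, take $s=-1$. The mean is then at least $A^2-m+A\ge A^2$.

Otherwise every weight is less than $2$. If some edge has $h(e)-\omega(e)\ge3$, take $s=1$. The mean is then at least $A^2-m+3A-2A\ge A^2$.

In the remaining case $|\omega-h|<3$ on every edge, and $p^2=1+(\omega-h)^2/4<13/4$. ∎

For graphs with vertices of very large degree we need one more distribution.

**Lemma 5.** *If $|a(e)|\le1$ for every edge, then some fair distribution $\nu$ has $\mathbb E_\nu Q_a^2\le102\,m^{3/4}$.*

*Proof.* Put $D=m^{1/4}$ and let $X$ be the set of vertices of degree greater than $D$. Then $|X|\le2m^{3/4}$. Draw the signs on $X$ from the nodal distribution for $G[X]$ with coefficients $a$. By Theorem 3, the contribution of the edges inside $X$ has second moment at most $100m^{3/4}$.

Divide the other vertices into at most $D+1$ independent sets, and process these in turn. For $v$ in the current set, let $c_v$ be the sum of $a(uv)x_u$ over its neighbours that already have signs. Since $|c_v|\le D$, we can greedily choose signs $s_v$ with $|\sum_v s_vc_v|\le D$. Draw one fresh uniform sign $\xi$ and put $x_v=\xi s_v$ throughout the set.

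Every edge decided in this round is cut with probability $1/2$. The round changes the running sum by at most $D$, with conditional mean zero. All rounds together therefore add at most $(D+1)D^2\le2m^{3/4}$ to the second moment. ∎

**Theorem 6.** *Every graph with positive weights satisfies*
$$\mathrm{opt}\ \ge\ \frac{AH}4-\min\{41\Delta,\ 83m^{3/4}\}.$$
*For rational weights, a cut attaining this bound can be found in expected polynomial time.*

*Proof.* Scale so that $A=H$. By Lemma 4 we may assume that $p^2<13/4$ on every edge. Pointwise we have $Q_\omega Q_h\le Q_p^2$. By (2), every fair distribution $\nu$ therefore satisfies
$$\mathbb E_\nu f\ge \tfrac14AH-\tfrac14\mathbb E_\nu Q_p^2.$$
Theorem 3 makes the subtracted term at most $\frac{13}{16}\cdot50\Delta=40.625\Delta$. Lemma 5 makes it at most $\frac{13}{16}\cdot102m^{3/4}=82.875m^{3/4}$. The algorithm is given under Materials and Methods. ∎

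A distance matrix gives a complete graph. There symmetry yields a better constant, and the same calculation shows that an error of order $\Delta$ is necessary.

**Proposition 7.** *For all positive weights on $K_n$ we have $\mathrm{opt}\ge(AH-n)/4$. If $n=t^2+1$ for an integer $t\ge1$ and the weights are equal, then $\mathrm{opt}=(AH-(n-1))/4$.*

*Proof.* On $K_n$ we have $Q=(S^2-n)/2$, where $S=\sum_vx_v$ has the parity of $n$. If $n=t^2+1$, the values of $Q$ nearest to zero occur at $|S|=t\pm1$ and equal $\pm t$. This proves the second statement.

For the first, choose $s\ge0$ of the parity of $n$ with $s^2\le n<(s+2)^2$, and put $b=(n-s^2)/2$. The levels $|S|=s$ and $|S|=s+2$ give $Q=-b$ and $Q=2s+2-b$. Let $\nu$ be the mixture of the uniform distributions on these levels for which $Q$ has mean zero. By symmetry $\nu$ is fair, and
$$\mathbb E_\nu Q^2=b(2s+2-b)=n-(s-b)^2\le n.$$

Let $\kappa$ be the mean under $\nu$ of a product of four distinct signs. Then
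$$\mathbb E_\nu[Q_\omega Q_h]=m+\kappa\sum_{\{e,e'\}\text{ disjoint}}\Big(\frac{\omega(e)}{\omega(e')}+\frac{\omega(e')}{\omega(e)}\Big).$$
If $n\le3$ the sum is absent and $m\le n$. If $n\ge4$ then $m>n$, so the case of unit weights shows that $\kappa<0$. Every summand is at least $2$, so the expression is at most its value for unit weights, and hence at most $n$. Now apply (2). ∎

### The Sharp Constant for Unit Weights

We next show that these complete graphs are asymptotically the worst unweighted instances. The first lemma disposes of graphs that are not dense.

**Lemma 8.** *There is an absolute constant $K$ with the following property. Suppose that $V=U\uplus X$, that all vertices of $U$ have degree at most $D$, and that more than $K|X|$ edges meet $U$. Then $Q(x)^2\le KD$ for some $x$.*

*Proof.* Let $\mu$ be the number of edges meeting $U$. For fixed signs $y$ on $X$, the function $Q$ becomes a polynomial $P=P_0+P_1+P_2$ in the signs $z$ on $U$, with $P_j$ homogeneous of degree $j$. Its variance is
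$$\sigma^2(y)=|E(G[U])|+\sum_{v\in U}\Big(\sum_{u\in N(v)\cap X}y_u\Big)^2.$$
Also put $\tau(y)=\sum_{v\in U}\mathbb E_zL_v^6$. For uniform $y$ we have $\mathbb E\sigma^2=\mu$. Moreover $\mathbb E\sigma^4\le81\mu^2$ by (F1), and $\mathbb E\tau\le30D^2\mu$ by (F2).

Now draw $y$ from the nodal distribution $\nu$ for $G[X]$. Theorem 3 gives
$$\mathbb E_\nu\sigma^2=\mu,\qquad\mathbb E_\nu\sigma^4=O(\mu^2),\qquad\mathbb E_\nu\tau=O(D^2\mu),\qquad\mathbb E_\nu P_0^2\le50|X|.$$
By the Paley–Zygmund inequality, $\sigma^2\ge\mu/2$ with probability at least an absolute positive constant. By Markov's inequality we can therefore fix $y$ with
$$\sigma^2\ge\mu/2,\qquad\tau=O(D^2\mu),\qquad P_0^2=O(|X|).$$

Lemma 1 gives
$$\Phi_1(P)=\mathbb E[\chi(P_1+2P_2)]=\|P\|_1+\mathbb E[\chi(P_0+P_2)]-2P_0\,\mathbb E\chi.$$
The middle term is nonnegative. Indeed $P_0+P_2(z)$ is the average of $P(z)$ and $P(-z)$, so its product with $\chi(z)+\chi(-z)$ is nonnegative. By (F1), $\Phi_1(P)\ge\sigma/9-2|P_0|$, which is at least $\sqrt\mu/20$ once $K$ is large enough.

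On the other hand $\Phi_3(P)\le2\sqrt\tau=O(D\sqrt\mu)$. The ratio $\Phi_3/\Phi_1$ is a weighted average of $L_v^2$ over the crossings. Some crossing thus has $L_v^2=O(D)$, with a constant independent of $K$, and (3) completes the proof. ∎

In a dense graph we look for a crossing at which many other vertices offer steps of a controlled length. From now on $L_u=\sum_{v\in N(u)}x_v$.

**Lemma 9.** *For every $0<\varepsilon\le1/10$ and $\eta>0$ there is $c>0$ such that the following holds for all large $n$. If $m\ge\eta n^2$ and $d_u\ge\eta n$, then at least $c2^n$ crossings of $Q$ satisfy $|L_u/\sqrt{d_u}-1|\le2\varepsilon$ at both ends.*

*Proof.* Implicit constants may depend on $\varepsilon$ and $\eta$. Put $d=d_u$ and $Y=L_u/\sqrt d$, and call $\{x:|Y-1|\le\varepsilon\}$ the *slab*.

We first show that $Q$ takes each sign in the slab with probability $\Omega(1)$. Conditional on $Y$, the product $x_vx_w$ has mean $(Y^2-1)/(d-1)$ if $v,w\in N(u)$ are distinct, and mean zero for other distinct pairs. Hence $\mathbb E[Q\mid Y]$ is a constant multiple of $Y^2-1$.

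Let $J_-$ and $J_+$ be the indicators of $1-\varepsilon\le Y<1$ and $1\le Y\le1+\varepsilon$. By the central limit theorem, both numbers $\alpha_\pm=\mathbb E[J_\pm|Y^2-1|]$ are $\Omega(1)$. The function $\psi=\alpha_+J_-+\alpha_-J_+$ satisfies $0\le\psi\le1$ and $\mathbb E[\psi Q]=0$.

The slab has probability $\Omega(1)$. By (F3), for a small constant $t>0$ and large $n$, at least half of it satisfies $|Q|>t\sqrt m$. Consequently
$$\mathbb E[\psi\max(Q,0)]=\mathbb E[\psi\max(-Q,0)]=\Omega(\sqrt m).$$
Since $\|Q\|_2=\sqrt m$, Cauchy–Schwarz gives the assertion about signs.

Now choose $x$ and $y$ independently and uniformly. Join them by a path that flips, once each, the coordinates on which they differ:

1. Flip those outside $N(u)$, in a fixed order.
2. Inside $N(u)$, order the flips that raise $L_u$ uniformly at random, and independently do the same for those that lower it. Perform pairs consisting of a raise followed by a lowering for as long as possible.
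3. Perform the remaining flips, which all move $L_u$ the same way.

With probability $\Omega(1)$, both endpoints lie in the slab and $Q(x)>0>Q(y)$. The path then contains a crossing. It also stays in the region $|Y-1|\le2\varepsilon$, because $L_u$ leaves the interval between its initial and final values by at most $2$. It thus suffices to show that each step in this region is used with probability $O(2^{-n})$.

In the first phase, the point reached just before a given coordinate is considered is uniform. This settles the directions outside $N(u)$.

For the others, consider the steps between the levels $L_u=j$ and $L_u=j+2$, where $0\le j\le2\sqrt d$ and $j\equiv d\pmod 2$. Here $\Pr[L_u=j]=\Theta(d^{-1/2})$. The number of such steps is
$$2^n\Pr[L_u=j]\,\frac{d-j}2=\Theta(2^n\sqrt d).$$
The expected number used is at most $d\Pr[L_u=j]+1=O(\sqrt d)$. The law of the path is invariant under permutations of $N(u)$ and sign changes outside $N(u)$, and these symmetries act transitively on the steps in question. Each is therefore used with probability $O(2^{-n})$. ∎

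**Theorem 10.** *As $m\to\infty$, every graph with $m$ edges has a cut whose size differs from $m/2$ by at most $(1+o(1))(m/8)^{1/4}$. Equivalently, with unit weights,*
$$\mathrm{opt}\ge\frac{m^2}4-(1+o(1))\sqrt{\frac m8}.$$
*The graphs $K_{t^2+1}$ show that neither constant can be improved.*

*Proof.* Sharpness follows from Proposition 7, since $n-1\sim\sqrt{2m}$ for complete graphs. A cut has $(m-Q)/2$ edges. So fix $0<\varepsilon\le1/10$, let $m$ be large, and suppose for a contradiction that everywhere
$$|Q|>T:=(1+4\varepsilon)(2m)^{1/4}.$$
Delete all isolated vertices. Implicit constants may depend on $\varepsilon$.

*The graph is dense.* Let $X$ consist of the vertices of degree greater than $D=\sqrt m/K$, so that $|X|\le2K\sqrt m$. The conclusion of Lemma 8 would give $Q(x)^2\le\sqrt m<T^2$. Hence at most $K|X|$ edges meet $V\setminus X$. It follows that $n=O(\sqrt m)$, so $m=\Theta(n^2)$ and $T=\Theta(\sqrt n)$.

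*Many vertices have moderate degree.* At most $\sqrt{2m}/(1+\varepsilon)$ vertices have degree greater than $(1+\varepsilon)\sqrt{2m}$. They span at most $m/(1+\varepsilon)^2\le(1-\varepsilon)m$ edges, so the other vertices have total degree at least $\varepsilon m$. The set
$$M=\{u:\ \varepsilon m/(2n)\le d_u\le(1+\varepsilon)\sqrt{2m}\}$$
therefore has total degree at least $\varepsilon m/2$. Thus $|M|=\Omega(n)$, and Lemma 9 applies to every $u\in M$.

*One crossing suits many vertices.* Say that a crossing *suits* $u$ if it has the property in Lemma 9. By (3), every crossing in direction $v$ has $|L_v|>T$. The total number of crossings is thus at most
$$2^{n-1}\Phi_1(Q)/T=2^n\|Q\|_1/T=O(2^n\sqrt n).$$
By Hoeffding's inequality only $o(2^n)$ steps have $|L_v|>n^{3/4}$ in their own direction $v$. Discard these. Each $u\in M$ is still suited by $\Omega(2^n)$ crossings. By double counting, some remaining crossing $\{x,x^v\}$ suits $\Omega(\sqrt n)$ vertices of $M\setminus\{v\}$. At both of its ends $|Q|\le2n^{3/4}$.

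*A shorter crossing exists.* Choose $\lceil n^{1/3}\rceil$ of these vertices with the same sign $x_u$. If that sign is positive, start at the end where $Q>0$. Otherwise start at the end where $Q<0$. Flip the chosen vertices one at a time.

During this process each $L_u$ changes by $O(n^{1/3})$. So when $u$ is flipped,
$$(1-3\varepsilon)\sqrt{d_u}\le L_u\le(1+3\varepsilon)\sqrt{d_u}\le T.$$
The flip changes $Q$ by $-2x_uL_u$. All these changes oppose the initial sign of $Q$, and their total size is $\Omega(n^{5/6})$, which exceeds $2n^{3/4}$. One of the flips is therefore a crossing. By (3) it has an end with $|Q|\le T$, a contradiction. ∎

### The Complexity of Exceeding the Guarantee

The uniformly random cut already shows that the question "is $\mathrm{opt}\ge k$?" is nontrivial only when $m=O(\sqrt k)$, whatever the weights. Theorem 6 handles the much smaller parameter that measures the excess over the average.

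**Theorem 11.** *In polynomial time, an instance of AH-Cut Above Average can be recognised as a Yes-instance or reduced to an equivalent one with no isolated vertices and at most $4k+O(k^{3/4})$ edges, whose weights are unchanged. The problem can be solved in time $2^{4k+O(k^{3/4})}$ times a polynomial in the input size.*

*Proof.* If $m/4-83m^{3/4}\ge k$, answer Yes by Theorem 6. Otherwise $m=O(k)$, and substituting this back gives $m\le4k+O(k^{3/4})$. Delete the isolated vertices. After one sign is fixed in each component, at most $2^m$ partitions remain to be tried. ∎

The factor $4$ in this Yes-threshold cannot be lowered, because every instance with unit weights and $m<4k$ is a No-instance. Moving the baseline from the average to $AH/4$ destroys tractability.

**Theorem 12.** *There is $\varepsilon>0$ such that, for graphs with unit weights, it is NP-hard to distinguish $\mathrm{opt}=m^2/4$ from $\mathrm{opt}\le m^2/4-\varepsilon n$.*

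*Proof.* By [18] there is $0<\gamma<1$ for which the following problem is NP-hard. We are given a graph $G_0$ of maximum degree at most three, with $m_0$ edges and no isolated vertices, and an integer $c\in[m_0/2,m_0]$. We must decide whether its maximum cut has size at least $c$ or at most $(1-\gamma)c$.

Put $b=2c+2-m_0$, $s=2m_0+3$ and $r=s^2-2b$. Let $G$ be the disjoint union of $G_0$, the clique $K_r$ and a path with two edges. Then $2\le b\le m_0+2$ and $n\le30m_0^2$.

The path can contribute any of $-2,0,2$ to $Q$. The clique contributes $b+(S^2-s^2)/2$, where its sign sum $S$ is odd. This contribution can equal $b$, and it is always either at least $b$ or at most $b-2s+2$.

Suppose $G_0$ has a cut of size at least $c$. Moving one vertex at a time from the empty cut, we meet a cut of size $c+i$ with $i\in\{0,1,2\}$. It contributes $2-b-2i$. Let the clique contribute $b$ and the path $2i-2$. Then $Q=0$, so $\mathrm{opt}=m^2/4$.

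Suppose instead that every cut of $G_0$ has size at most $(1-\gamma)c$. Its contribution then lies between $2-b+2\gamma c$ and $m_0$. If the clique contributes at least $b$, then $Q\ge2\gamma c\ge\gamma m_0$. Otherwise
$$Q\le(b-2s+2)+m_0+2\le-2m_0.$$
In both cases $Q^2\ge\gamma^2m_0^2\ge\gamma^2n/30$. We may take $\varepsilon=\gamma^2/120$. ∎

With unit weights, Theorem 6 approximates the optimum with additive error at most $41\Delta$. Since $n>\Delta$, Theorem 12 shows that this is optimal up to a constant factor unless $\mathrm{NP}=\mathrm{RP}$. It also shows that AH-Cut is NP-complete when the weight bound $d$ of [1] equals $1$.

### Conclusion

Every instance of AH-Cut has a cut of value at least $AH/4-O(\Delta)$, and complete graphs force a loss of this order. With unit weights they are asymptotically extremal for their number of edges.

One gap remains. For arbitrary weights our bound in terms of $m$ alone is $O(m^{3/4})$. We obtain the natural order $O(\sqrt m)$ only when the weights are equal or $\Delta=O(\sqrt m)$. A version of Lemma 5 with exponent $1/2$ would close this gap. We also leave open whether every graph has a partition with $Q^2\le n-1$, and whether the algorithm of Theorem 6 can be made deterministic.

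## Materials and Methods

### An Algorithm Attaining the Guarantee

**Sampling the Nodal Distribution.** Let $a$ be rational and not identically zero. Choose $x$ and $v$ uniformly, and accept $x$ with probability
$$\frac{I_v(x)\,|Q_a(x^v)|}{\sum_e|a(e)|}.$$
An accepted point has exactly the nodal distribution. By (F1) and Cauchy–Schwarz, a trial succeeds with probability
$$\frac{2\|Q_a\|_1}{n\sum_e|a(e)|}\ge\frac2{9n\sqrt m}.$$
The distributions of Theorem 3 and Lemma 5 can thus be sampled in expected polynomial time.

**Normalisation.** Scaling to $A=H$ need not be carried out numerically. In terms of the original weights, the scaled $p$ is proportional to the rational function $H\omega+Ah$. The scaled $\omega-h$ equals $(H\omega-Ah)/\sqrt{AH}$, so the tests in Lemma 4 reduce to rational comparisons.

**Selecting the Cut.** If Lemma 4 supplies an edge $uv$ and a sign $s$, set $x_u=1$ and $x_v=s$. Fix the other signs by the method of conditional expectations, applied to the degree-four polynomial (1). This gives value at least $AH/4$.

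Otherwise, sample from whichever distribution gives the better bound in Theorem 6, and repeat until that bound is met. If the bound is not positive, the first sample meets it. If it is positive, note that after scaling $A=\sum_ep(e)\le2m$, so $0\le f\le4m^2$. The mean of $f$ exceeds the bound by at least $1/8$, so each sample succeeds with probability at least $1/(32m^2)$. This completes the proof of Theorem 6.
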